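# A Short Proof of a Corrected Secure Estimation Theorem for Asynchronous Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Nguyen, Teixeira, Mo and Johansson (arXiv:2303.17514, March 2023) state error bounds for a median-based estimator of an asynchronously sampled linear system in which $p$ sensors may report false values and time-stamps. Their main theorem cannot be proved as printed: we give a system that meets all its assumptions and for which every estimator has unbounded mean square error. We then give a short, self-contained proof of a corrected theorem. It assumes Gaussian noise, $2p$-sparse observability, eigenvalues of geometric multiplicity one, and deterministic sampling with gaps at most $T$. It also assumes $\omega T<\pi$, where $\omega$ is the largest imaginary part of an eigenvalue. With least-squares gains in the original observers, the error has uniformly bounded mean and covariance at all deterministic times, under any attack on a fixed set of at most $p$ sensors. The constant $\pi$ is best possible. The gain bound on which the printed theorem relies exists only if each sensor observes a subspace of dimension at most one. In that case we also prove corrected bounds for every deterministic choice of the original gains.

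## I. Introduction

When the sensors of a networked plant sample at unrelated times, each reading must travel with a time-stamp. An adversary who controls a channel can then change a value, move it in time, delete it, or invent a new one. Li et al. [1] proposed a simple defence: run one observer per sensor, and estimate each state coordinate by the median over the observers that see it. Their main result, [1, Theorem 2], bounds the mean and covariance of the resulting error independently of the attack.

This paper gives a simpler proof of that guarantee, but the statement has to be changed first, because **the printed theorem is false**. Its bounds scale incorrectly with the noise, its gain rule admits unstable observers, and its sampling assumption admits systems that no estimator can track. Section IV proves each of these assertions. Throughout, [1] means the March 2023 version.

**Related works:** Sparse observability as a condition for secure estimation comes from [2], [3]. Medians of several observers were used in [4], [5], and our Lemma 1 is known from [5] and [1]. The sequel [6] replaces the median by an $\ell_1$-regularized fusion of a decomposed Kalman filter and proves a different bound. We know of no other proof, and no earlier correction, of the theorem in [1].

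Our tools are classical. The gain is that of an exponential forgetting observer; see [7]. Weighting samples by their gaps, and using Wirtinger's inequality for gaps shorter than the Nyquist interval, are ideas from irregular sampling theory [8]. Observability under sufficiently dense irregular sampling was established in [9]. The truncated union bound for dependent maxima is studied in [10].

The argument of [1] goes through pole placement in canonical form, a matrix covariance recursion, and a long calculation on Gaussian extremes. Ours has three short steps:

1. Each local estimate is a weighted least-squares fit, so one Cauchy–Schwarz inequality bounds its error. No product of closed-loop matrices has to be analysed.
2. The normal matrix of the fit has a lower bound independent of the sampling schedule. It is positive when $\omega T<\pi$, by Wirtinger's inequality.
3. A union bound and Jensen's inequality give the Gaussian constants $N_1,N_2$ of [1]. Unlike [1, Lemma 3], this needs no independence, which matters because the local errors share the process noise.

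*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The spectrum and spectral radius are $\operatorname{sp}(\cdot)$ and $\rho(\cdot)$. The $j$-th coordinate vector is $\mathbf e_j$, the $j$-th entry of $x$ is $[x]_j$, and $x_+=\max\{x,0\}$. The standard normal distribution function is $\Phi$. The median of an even number of values is the average of the two middle ones.

## II. Problem Formulation and Preliminaries

### A. Plant and asynchronous measurements

The state $x(t)\in\mathbb R^n$ and the scalar outputs satisfy

$$
dx=Ax\,dt+dw,\qquad y_i(s)=C_ix(s)+v_i(s),\quad i=1,\dots,m, \tag{1}
$$

where $w$ is a Wiener process with covariance $Qt$. The initial state is Gaussian with known mean. Put

$$
\sigma_0=\rho(\operatorname{Cov}x(0)),\qquad \bar c=\max_i\|C_i\|,\qquad \omega=\max_{\lambda\in\operatorname{sp}(A)}|\operatorname{Im}\lambda|.
$$

**Assumption 1.** Each eigenvalue of $A$ has geometric multiplicity one.

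As in [1], we use Jordan coordinates. We take the real Jordan form, so that medians are taken of real numbers.

**Assumption 2.** The noises $v_i(s)$ are centered and jointly Gaussian, with variances at most $\bar r$, and are independent at different instants. The initial state, $w$, and the family of measurement noises are mutually independent.

**Assumption 3.** The pair $(A,C)$ stays observable when any $2p$ or fewer sensors are removed.

**Assumption 4.** Each sensor has deterministic sampling instants $s_1<s_2<\cdots$ tending to infinity. With $s_0=0$, its gaps satisfy $0<s_\ell-s_{\ell-1}\le T$.

In [1], the sampling must also avoid the pathological set

$$
\mathcal T^*=\{\tau>0:\ e^{\lambda\tau}=e^{\lambda'\tau}\text{ for some distinct }\lambda,\lambda'\in\operatorname{sp}(A)\}.
$$

The strongest reading of that requirement is that no difference $s_\ell-s_{\ell'}$ lies in $\mathcal T^*$. Example 3 shows that even this is insufficient. We use instead the condition

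$$
\omega T<\pi . \tag{2}
$$

Since $A$ is real, $\min\mathcal T^*=\pi/\omega$ when $\omega>0$. Thus (2) says that the whole interval $(0,T]$ avoids $\mathcal T^*$. It holds automatically when the spectrum is real.

### B. Attacks on values and time-stamps

Sensor $i$ sends the triples $(i,s_\ell,y_i(s_\ell))$. A *$p$-sparse attack* replaces the streams of a fixed unknown set of at most $p$ sensors by arbitrary streams, which may depend measurably on all the noises. This includes the four attack types of [1]. The other sensors are called *benign*.

**Assumption 5.** The received triples are processed in the order of their time-stamps $t_1<t_2<\cdots$, with $t_1>t_0=0$. A sensor reports at most one triple per stamp, and every bounded interval contains finitely many stamps.

### C. Secure estimation problem

**Problem 1.** Find a causal estimate $\hat x(t)$ whose error $e(t)=\hat x(t)-x(t)$ has mean and covariance bounded uniformly over $t\ge0$ and over all $p$-sparse attacks.

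Here $t$ is deterministic. This covers the times $t=t_k$ considered in [1], whose analysis treats the stamps as nonrandom.

## III. Secure Estimation Design

### A. Local observable coordinates

Let $O_i$ be the observability matrix of $(A,C_i)$. Let $H_i$ have the rows $\mathbf e_j^\top$ for which $O_i\mathbf e_j\ne0$, and let $n_i$ be their number. Define

$$
\tilde A_i=H_iAH_i^\top,\qquad \tilde C_i=C_iH_i^\top,\qquad \mathcal F_j=\{i:O_i\mathbf e_j\neq0\}.
$$

Sensors with $n_i=0$ play no role and are ignored.

**Lemma 1.** *Under Assumptions 1 and 3, we have $H_iA=\tilde A_iH_i$ and $C_i=\tilde C_iH_i$. The pair $(\tilde A_i,\tilde C_i)$ is observable, $\operatorname{sp}(\tilde A_i)\subseteq\operatorname{sp}(A)$, and $|\mathcal F_j|\ge2p+1$ for every $j$.*

*Proof.* The subspace $U=\ker O_i$ is $A$-invariant. Let $\chi$ be the characteristic polynomial of $A|_U$. It divides that of $A$, and $U\subseteq\ker\chi(A)$.

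Each real irreducible factor $\psi$ of $\chi$ belongs to exactly one Jordan block. If it has multiplicity $d$ in $\chi$, then $\ker\psi(A)^d$ is spanned by the first $d\deg\psi$ coordinate vectors of that block. Hence $\ker\chi(A)$ is a coordinate subspace of dimension $\deg\chi=\dim U$. So $U$ is a coordinate subspace, and $U=\ker H_i$.

The matrix $I-H_i^\top H_i$ maps into $U$, where $H_iA$ and $C_i$ vanish. This gives the two identities, and the spectral inclusion follows because $H_i$ is onto. If $z$ is unobservable for $(\tilde A_i,\tilde C_i)$, then $H_i^\top z\in U$, so $z=0$. Finally, removing the sensors in $\mathcal F_j$ makes $\mathbf e_j$ unobservable, so $|\mathcal F_j|>2p$. ∎

### B. Local observers and their gains

We keep the estimator of [1]. The local estimate starts at $\eta_i(0)=H_i\mathbb Ex(0)$ and follows $\dot\eta_i=\tilde A_i\eta_i$ between the stamps of sensor $i$. On receipt of $(i,s,y)$, it jumps to

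$$
\eta_i(s)=\eta_i(s^-)+L\big(y-\tilde C_i\eta_i(s^-)\big). \tag{3}
$$

The fused estimate is

$$
[\hat x(t)]_j=\operatorname{med}\{[H_i^\top\eta_i(t)]_j:\ i\in\mathcal F_j\}. \tag{4}
$$

It remains to choose $L$. Let $\Delta$ be the time since the previous stamp of sensor $i$, or since $0$ for its first stamp. The rule in [1] accepts any gain with

$$
\rho\big((I-L\tilde C_i)e^{\tilde A_i\Delta}\big)\le\bar\rho<1,\qquad \|L\|^2\le\bar l. \tag{5}
$$

**Remark 1.** The constant $\bar l$ is taken from [1, Lemma 2], which asserts that one $\bar l$ makes (5) feasible for all $\Delta\in(0,T)$. This is possible only if $n_i\le1$. Indeed, letting $\Delta\to0$ along a subsequence on which the gains converge gives $\rho(I-L\tilde C_i)\le\bar\rho$ for some $L$. But $I-L\tilde C_i$ fixes $\ker\tilde C_i$, which is nonzero when $n_i\ge2$.

For general $n_i$ we use a least-squares gain. Fix $a>0$ with $a\ge\|A\|$, and a forgetting rate $\theta>2a$. Put $\gamma=\theta-2a$ and $c_i(u)=\tilde C_ie^{-\tilde A_iu}$. Start from

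$$
S_i(0)=\int_0^\infty e^{-\theta u}c_i(u)^\top c_i(u)\,du\succ0,
$$

and let $\dot S_i=-\theta S_i-\tilde A_i^\top S_i-S_i\tilde A_i$ between the stamps of sensor $i$. At a stamp $s$, set

$$
S_i(s)=S_i(s^-)+\Delta\,\tilde C_i^\top\tilde C_i,\qquad L=\Delta\,S_i(s)^{-1}\tilde C_i^\top. \tag{6}
$$

Both steps preserve positive definiteness, so the gain is defined for corrupted streams too. The analysis uses a single observability constant, depending only on $A,C,T,\theta$:

$$
\kappa=\min_i\ \min_{\|z\|=1}\int_0^\infty\ \min_{u\in[b,b+T]}e^{-\theta u}|c_i(u)z|^2\ db. \tag{7}
$$

**Lemma 2.** *Under Assumptions 1 and 3, if $\omega T<\pi$, then $\kappa>0$.*

*Proof.* See Appendix A. ∎

### C. Main result

As in [1], define

$$
N_r=\int_0^\infty s^r\,d\big(\Phi(s)^m\big)\quad(r=1,2),\qquad \bar a=\sup_{0<u<T}\rho(e^{Au}).
$$

The printed theorem claims that

$$
\|\mathbb Ee(t_k)\|_\infty\le N_1B_k,\qquad \rho(\operatorname{Cov}e(t_k))\le N_2B_k^2, \tag{8}
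$$

where

$$
B_k=\bar a^2\Big(\bar\rho^{2k}\sigma_0+\frac{\bar r\bar l+\rho(Q)T(1+\bar c\,\bar l)^2}{1-\bar\rho^2}\Big).
$$

The corrected statement follows. Case (a) solves Problem 1 for local subspaces of any dimension. Case (b) treats the original gains on every system for which the constant $\bar l$ of [1, Lemma 2] exists.

**Theorem 1 (secure estimation).** *Let Assumptions 1–5 hold, and consider the estimator (3)–(4) in either of the following cases.*

*(a) We have $\omega T<\pi$, and the gains are given by (6). In this case put*

$$
B(t)=\frac1\kappa\left[\frac{\bar c^2\sigma_0}{\gamma}\,e^{-\theta t}+\Big(T+\frac1\gamma\Big)\Big(\bar r+\frac{\bar c^2\rho(Q)}{2a}\Big)\right].
$$

*(b) We have $n_i\le1$ for all $i$, and the benign sensors use deterministic gains satisfying (5). In this case put $q=\bar a^2\rho(Q)T$ and*

$$
B(t)=\bar a^2\Big(\bar\rho^{2\lfloor t/T\rfloor}\sigma_0+\frac{\bar r\bar l+q(1+\bar c\sqrt{\bar l})^2}{1-\bar\rho^2}\Big)+q.
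$$

*Then, for every $p$-sparse attack and every deterministic $t\ge0$,*

$$
\|\mathbb Ee(t)\|_\infty\le N_1\sqrt{B(t)},\qquad \rho(\operatorname{Cov}e(t))\le 2nN_2B(t). \tag{9}
$$

Besides the changes to the hypotheses and to $B$, (9) differs from (8) in the powers of $B$, in measuring the transient by elapsed time, and in the factor $2n$. Example 1 shows that the first two changes and the factor $2$ are necessary. The factor $n$ comes from a trace bound, and we do not claim that it is optimal.

We first bound the local errors $\epsilon_i(t)=\eta_i(t)-H_ix(t)$, and then pass to the median.

**Theorem 2.** *In both cases of Theorem 1, the error $\epsilon_i(t)$ of each benign sensor is centered Gaussian and satisfies $\mathbb E\|\epsilon_i(t)\|^2\le B(t)$.*

*Proof.* Drop the index $i$, so that $C$ now denotes the row $C_i$. The estimate $\eta$ uses only this sensor's samples, with deterministic gains. Hence $\epsilon(t)$ is Gaussian and does not depend on the attack.

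*Case (a).* We treat the initial mean as a record of past outputs, by setting $y(s)=Ce^{As}\mathbb Ex(0)$ for $s\le0$. Put $\tau(u)=u$ for $u\le0$, and let $\tau(u)$ be the first sampling instant in $[u,\infty)$ for $u>0$. Let $\mu$ be the image of Lebesgue measure under $\tau$. Thus $\mu$ is Lebesgue measure on $(-\infty,0]$, together with a mass $s_\ell-s_{\ell-1}$ at each $s_\ell$.

Write $\nu_t(ds)=e^{-\theta(t-s)}\mathbf 1_{s\le t}\,\mu(ds)$. Then

$$
S(t)=\int c(t-s)^\top c(t-s)\,\nu_t(ds),\qquad S(t)\eta(t)=\int c(t-s)^\top y(s)\,\nu_t(ds). \tag{10}
$$

Indeed, both identities hold at $t=0$. Between samples, the two sides of the first solve the differential equation for $S$, and the two sides of the second solve $\dot z=-(\theta I+\tilde A^\top)z$. At a sample, (3) and (6) increase $S$ by $\Delta\tilde C^\top\tilde C$ and $S\eta$ by $\Delta\tilde C^\top y$, as (10) requires.

Since $u\le\tau(u)\le u+T$, the point $u=t-T-b$ with $b\ge0$ satisfies $t-\tau(u)\in[b,b+T]$. Integrating over these points gives the first bound below. For the second, the remaining points $u\in(t-T,t]$ add at most $T$:

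$$
S(t)\succeq\kappa I,\qquad \int e^{2a(t-s)}\,\nu_t(ds)\le T+\frac1\gamma. \tag{11}
$$

Let $d(s)=y(s)-Ce^{A(s-t)}x(t)$ be the residual of the true state. Lemma 1 gives $Ce^{A(s-t)}=c(t-s)H$, so by (10),

$$
S(t)\epsilon(t)=\int c(t-s)^\top d(s)\,\nu_t(ds). \tag{12}
$$

Multiplying by $\epsilon(t)^\top$ and applying the Cauchy–Schwarz inequality, we obtain

$$
\kappa\|\epsilon(t)\|^2\le\epsilon(t)^\top S(t)\epsilon(t)\le\int d(s)^2\,\nu_t(ds). \tag{13}
$$

By variation of constants,

$$
d(s)=-C\int_{s_+}^te^{A(s-u)}\,dw(u)+
\begin{cases}
v(s), & s\in(0,t]\text{ a sampling instant},\\
Ce^{As}\big(\mathbb Ex(0)-x(0)\big), & s\le0.
\end{cases}
$$

Thus $d(s)$ is centered, and so is $\epsilon(t)$ by (12). The Itô isometry gives

$$
\mathbb E\,d(s)^2\le\Big(\bar r+\frac{\bar c^2\rho(Q)}{2a}\Big)e^{2a(t-s)}+\mathbf 1_{s\le0}\,\bar c^2\sigma_0e^{-2as}.
$$

Now take expectations in (13). The first term is handled by (11), and the second integrates to $\bar c^2\sigma_0e^{-\theta t}/\gamma$. Since $\kappa>0$ by Lemma 2, the bound follows.

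*Case (b).* Here $\tilde A$ is a real eigenvalue of $A$. For $0\le t-s\le T$, the variable $W(s,t)=\int_s^te^{\tilde A(t-u)}H\,dw(u)$ therefore has variance at most $q$. By (3),

$$
\epsilon(s_\ell)=(1-L\tilde C)\big(e^{\tilde A\Delta}\epsilon(s_{\ell-1})-W(s_{\ell-1},s_\ell)\big)+Lv(s_\ell).
$$

The three random variables on the right are independent and, by induction, centered. Hence

$$
\operatorname{Var}\epsilon(s_\ell)\le\bar\rho^2\operatorname{Var}\epsilon(s_{\ell-1})+\bar r\bar l+q(1+\bar c\sqrt{\bar l})^2 .
$$

If $s_\ell\le t<s_{\ell+1}$, then $\ell\ge\lfloor t/T\rfloor$ and $\epsilon(t)=e^{\tilde A(t-s_\ell)}\epsilon(s_\ell)-W(s_\ell,t)$. Summing the geometric series gives the bound. ∎

**Proof of Theorem 1.** By (4), $[e(t)]_j$ is the median of the variables $[H_i^\top\epsilon_i(t)]_j$, $i\in\mathcal F_j$. By Lemma 1, there are between $2p+1$ and $m$ of them. By Theorem 2, all but at most $p$ are centered Gaussian with variance at most $B(t)$. Lemma 3 in Appendix B gives

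$$
\big|\mathbb E[e(t)]_j\big|\le N_1\sqrt{B(t)},\qquad \mathbb E\big([e(t)]_j^2\big)\le2N_2B(t).
$$

Since $\rho(\operatorname{Cov}e(t))\le\mathbb E\|e(t)\|^2$, this proves (9). ∎

**Remark 2.** Lemma 3 is needed only to retain the constants $N_1,N_2$. The median lies between two benign values, so $\|e(t)\|^2\le\sum_{i\text{ benign}}\|\epsilon_i(t)\|^2$. Thus $\mathbb E\|e(t)\|^2\le mB(t)$, which already solves Problem 1.

**Remark 3.** Condition (2) is used only to obtain $S_i(t)\succeq\kappa I$ with $\kappa>0$. Case (a) therefore also holds for any particular schedule satisfying Assumption 4 whose benign sensors admit such a uniform bound, with $\kappa$ replaced by that bound.

## IV. Counterexamples to the Printed Statement

Each example has $m=2p+1$ identical sensors that sample simultaneously. Assumptions 1–5 hold, and no difference $s_\ell-s_{\ell'}$ lies in $\mathcal T^*$. There is no attack unless one is described.

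**Example 1 (the form of the bounds).** Take $n=1$, $A=0$, $C_i=1$ and $s_\ell=\ell$. The gain $L=1$ satisfies (5) for every gap, with $\bar l=1$. Let $\sigma_0=Q=\delta$, and let the measurement noises be independent with variance $\bar r=\delta$.

The conditional variance of $x(1)$ given the data up to time $1$ is $2\delta/(2m+1)$. But $B_1=O(\delta)$, so (8) would give $\mathbb E\,e(1)^2=O(\delta^2)$. For small $\delta$, no estimator satisfies (8).

The transient $\bar\rho^{2k}\sigma_0$ fails separately. For $p\ge1$, the attacker can insert $k$ false stamps in $(0,1)$. The median at $t_k$ still equals $\mathbb Ex(0)$, so its error variance is at least $\sigma_0$, however large $k$ and $\sigma_0$ are.

Finally, take $m=1$ and $Q=\bar r=0$. Then $N_2=1/2$, and the covariance bound in case (b) is an equality at $t=0$. So the factor $2$ in (9) cannot be lowered.

**Example 2 (the gain rule).** One might try to rescue (5) by requiring it only for the gaps that actually occur. Take

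$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad C_i=\begin{bmatrix}1&0\end{bmatrix},\qquad s_\ell=\ell,
$$

with no noise and $\operatorname{Cov}x(0)=I$. Let every sensor alternate between the gains $(5/9,\,1/9)^\top$ and $(1,\,5/3)^\top$. The matrices $(I-LC_i)e^A$ are

$$
M_1=\frac19\begin{bmatrix}4&4\\-1&8\end{bmatrix},\qquad M_2=\frac13\begin{bmatrix}0&0\\-5&-2\end{bmatrix}.
$$

Both have spectral radius $2/3$, so (5) holds. However,

$$
M_2M_1=\frac13\begin{bmatrix}0&0\\-2&-4\end{bmatrix}
$$

has the eigenvalue $-4/3$. All local estimates coincide, so $e(2k)=(M_2M_1)^ke(0)$ and $\rho(\operatorname{Cov}e(2k))\ge(4/3)^{2k}$.

**Example 3 (the sampling condition).** Take

$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C_i=\begin{bmatrix}1&0\end{bmatrix},\qquad s_\ell=(\ell-1)\pi+2^{-\ell}\quad(\ell\ge1).
$$

Let $Q=I$ and $x(0)=0$, and let the measurement noises be independent with variance one. Every gap is less than $T=\pi$. Also $\omega=1$, and $\mathcal T^*=\{\pi,2\pi,\dots\}$ is avoided.

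Since $e^{-At}$ is a rotation, $\xi(t)=e^{-At}x(t)$ is a standard planar Brownian motion, and

$$
y_i(s)=\xi_1(s)\cos s+\xi_2(s)\sin s+v_i(s).
$$

Let $Y$ collect all measurements up to time $t$, and put $g=\operatorname{Cov}(Y,\xi_2(t))$. Then $\operatorname{Cov}Y\succeq I$. The entries of $g$ are $s_\ell\sin s_\ell$, of absolute value at most $\pi\ell2^{-\ell}$. Consequently every causal estimator satisfies

$$
\mathbb E\|e(t)\|^2\ge\operatorname{Var}(\xi_2(t)\mid Y)=t-g^\top(\operatorname{Cov}Y)^{-1}g\ge t-m\pi^2\sum_{\ell\ge1}\ell^24^{-\ell}\ge t-8m .
$$

The mean and covariance cannot both stay bounded, even along the sampling instants. Hence Problem 1 is not solvable in general under the assumptions of [1], and (2) cannot be weakened to $\omega T\le\pi$.

## Appendix

### A. Proof of Lemma 2

We use Wirtinger's inequality [11, Theorem 257]: if $g$ is continuously differentiable on an interval of length at most $T$ and vanishes at both ends, then $\int g'^2\ge(\pi/T)^2\int g^2$ on that interval.

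The integrand in (7) is continuous in $(b,z)$ and at most $\bar c^2e^{-\gamma b}$. The integral is therefore continuous on the unit sphere, and it suffices to show that it never vanishes there.

Suppose it vanishes at $z$. Then $\varphi(u)=c_i(u)z$ has a zero in every interval $[b,b+T]$ with $b\ge0$. This function is real analytic and, by observability, not identically zero. Translating $u$, which replaces $z$ by another nonzero vector, we may assume $\varphi(0)=0$. The zeros of $\varphi$ then cut $[0,\infty)$ into intervals of length at most $T$.

The Laplace transform $F(\zeta)=\tilde C_i(\zeta I+\tilde A_i)^{-1}z$ of $\varphi$ is a nonzero rational function. It is $O(|\zeta|^{-2})$ at infinity because $\varphi(0)=0$. Its poles lie in the strip $|\operatorname{Im}\zeta|\le\omega<\pi/T$. Let $\alpha$ be the largest real part of a pole.

For $\beta>\alpha$, put $g(u)=e^{-\beta u}\varphi(u)$ for $u\ge0$ and $g(u)=0$ for $u<0$. Then $g$ and $g'$ are square integrable, with Fourier transforms $F(\beta+\mathrm i\xi)$ and $\mathrm i\xi F(\beta+\mathrm i\xi)$. Sum Wirtinger's inequality over the intervals between zeros and apply Plancherel's theorem. This gives

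$$
\int_{|\xi|<\pi/T}\Big(\frac{\pi^2}{T^2}-\xi^2\Big)|F(\beta+\mathrm i\xi)|^2\,d\xi\ \le\int_{|\xi|\ge\pi/T}\xi^2\,|F(\beta+\mathrm i\xi)|^2\,d\xi .
$$

Let $\beta\downarrow\alpha$. The right side stays bounded, because $F$ has no poles in $|\operatorname{Im}\zeta|\ge\pi/T$ and decays quadratically. The left side tends to infinity by Fatou's lemma, because $F$ has a pole $\alpha+\mathrm i\xi_0$ with $|\xi_0|<\pi/T$. This is a contradiction. ∎

### B. Moments of a corrupted median

**Lemma 3.** *Let $M$ be the median of real random variables $Z_1,\dots,Z_f$, where $2p+1\le f\le m$. Suppose that all but at most $p$ of them are centered Gaussian with variance at most $\sigma^2$. Their joint law is otherwise arbitrary. Then*

$$
|\mathbb EM|\le N_1\sigma,\qquad \mathbb EM^2\le2N_2\sigma^2 .
$$

*Proof.* It suffices to prove $\mathbb E(M_+^r)\le N_r\sigma^r$ for $r=1,2$, and to apply this to $M$ and $-M$. By scaling, and a limit if $\sigma=0$, we may take $\sigma=1$.

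If $f$ is even, then $f-1\ge2p+1$, and $M$ is the average of the $f$ medians obtained by deleting one variable. By convexity, we may therefore assume that $f$ is odd.

Choose $(f+1)/2\le f-p$ of the Gaussian variables. Their maximum is at least $M$. With $h=(m+1)/2$, the union bound gives

$$
\mathbb P(M>s)\le\min\{1,\ h(1-\Phi(s))\},\qquad s\ge0 .
$$

The right side equals $\mathbb P\big(\Phi^{-1}(1-V/h)>s\big)$ for $V$ uniform on $(0,1)$. Hence

$$
\mathbb E(M_+^r)\le\mathbb E\,G(V/h),\qquad G(u)=\big(\Phi^{-1}(1-u)\big)_+^r .
$$

The function $G$ is convex on $(0,1)$, since it is convex and decreasing on $(0,1/2]$ and zero on $[1/2,1)$.

Let $U_1\le U_2$ be the two smallest of $m$ independent uniform variables on $(0,1)$, with $U_2=1$ if $m=1$. Then $V=U_1/U_2$ is uniform and independent of $U_2$, and $\mathbb EU_2=2/(m+1)=1/h$. Jensen's inequality, conditionally on $V$, yields

$$
\mathbb E\,G(V/h)\le\mathbb E\,G(VU_2)=\mathbb E\,G(U_1)=N_r ,
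$$

because $\Phi^{-1}(1-U_1)$ has distribution function $\Phi^m$. ∎

## References

[1] Z. Li, A. T. Nguyen, A. Teixeira, Y. Mo, and K. H. Johansson, "Secure state estimation with asynchronous measurements against malicious measurement-data and time-stamp manipulation," arXiv:2303.17514, March 2023.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[4] H. Jeon, S. Aum, H. Shim, and Y. Eun, "Resilient state estimation for control systems using multiple observers and median operation," *Mathematical Problems in Engineering*, 2016.

[5] J. G. Lee, J. Kim, and H. Shim, "Fully distributed resilient state estimation based on distributed median solver," *IEEE Trans. Automatic Control*, 2020; arXiv:2002.06605.

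[6] Z. Li, A. T. Nguyen, A. M. H. Teixeira, Y. Mo, and K. H. Johansson, "Secure filtering against spatio-temporal false data attacks under asynchronous sampling," arXiv:2411.19765.

[7] A. Ţiclea and G. Besançon, "Exponential forgetting factor observer in discrete time," *Systems & Control Letters*, vol. 62, 2013.

[8] K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Mathematics of Computation*, vol. 59, pp. 181–194, 1992.

[9] L. Y. Wang, C. Li, G. G. Yin, L. Guo, and C.-Z. Xu, "State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[10] T. L. Lai and H. Robbins, "A class of dependent random variables and their maxima," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 42, pp. 89–111, 1978.

[11] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
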